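\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Or}{\mathsf{O}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Revision Complexity of Online Regression\\ under Adversarial Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner can train after every observation and still deploy a new predictor only rarely. We determine what this costs when labels are noisy and covariates are chosen by an adaptive adversary. First, every deterministic square-loss regression oracle with regret $R$, on a label range wider than the range of the class, can be converted into a learner with cumulative squared error $O(R)$ and $O(R)$ expected revisions. The conversion is black-box, makes polynomially many oracle calls and loses only universal constants. It gives contextual bandits with $K$ actions regret $O(\sqrt{KTR})$ with $O(R)$ expected policy switches, without any eluder-dimension or stability assumption. The order $R$ is optimal. Second, we control the leading constant. For a finite class $\F$, let $V_T(c)$ be the minimax value of error plus a charge $c$ per revision, where the learner may see the current covariate before revising. We prove $\sqrt{V_T(c)}\le\sqrt{V_T(0)}+4\sqrt{c\log|\F|}$ for every class and horizon. Over classes of at most $M$ functions, the largest increase $V_T(c)-V_T(0)$ has exact order $(\sqrt c+c)\log M$.
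\end{abstract}

\section{Introduction}\label{sec:intro}
How often must a deployed predictor be replaced if it is to be as accurate as one that is retrained at every round? The learner may compute freely between replacements. The adversary, however, sees the deployed function and can query it wherever it has become stale.

Consider the functions $f_i(x)=\ind_{\{x=i\}}$ on $\{1,\ldots,M\}$, with a uniform prior and noiseless labels. Let $f_M$ be the truth, and present each of $1,\ldots,M/2$ for $2T/M$ consecutive rounds. Every posterior mean computed before the first label at $i$ predicts at least $1/M$ there. A learner that deploys posterior means and revises at most $M/4$ times therefore has cumulative squared error at least $T/(2M^2)$. Yet predicting zero until a positive label appears needs at most one revision and has error at most one. Thus the learner must choose both when to revise and which function can safely be kept.

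In general, labels have conditional mean $f(x_t)$ for an unknown $f$ in a class $\F$. A policy issues functions $g_1,\ldots,g_T$. Its error is $L_T=\sum_t(g_t(x_t)-f(x_t))^2$, and $N_T$ counts the changes of the issued function. When $N_T$ is unrestricted, an online regression oracle suffices for this problem and for contextual bandits \citep{foster2020}. The low-switching methods for adversarial contexts reviewed below assume more, namely linear structure or a bound of eluder type. \citet{xiong2023} ask for efficient learning with limited adaptivity under general function approximation, and give an answer under an eluder condition. This leaves two questions open, already for regression and contextual bandits. Is the regression oracle alone enough to learn with few switches? And how much accuracy must be given up?

Theorem~\ref{thm:oracle} answers the first question. An oracle with regret $R$ yields $\E L_T=O(R)$ and $\E N_T=O(R)$, with no logarithmic factors and no other access to $\F$. Theorem~\ref{thm:price} answers the second for finite classes. A charge $c$ per revision raises the minimax value by at most a constant multiple of $(\sqrt c+c)\log|\F|$, and this order is attained. In particular, any budget much larger than $\log|\F|$ preserves the minimax error of the given class, including its leading constant.

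Our starting point is the analysis of \citet{nguyen2026}, who studies a Bayesian learner that retains a finite-dimensional action under iid data. There, motion of the benchmark is paid for by a telescoping risk, and information forces a cost on suitably chosen observation windows. We use the window argument inside the algorithm. A simulated window of at most $\gamma^{-2}$ labels converts a discrepancy $\gamma$ of the issued predictor into a constant amount of oracle regret, whatever the size of $\gamma$. The oracle's regret then serves as a budget for revisions. For Theorem~\ref{thm:price}, we apply the telescoping argument to the whole posterior and replace the retained Bayes action by a robust center.

Section~\ref{sec:model} states the theorems. Section~\ref{sec:consequences} gives the bandit bound and the revision thresholds, and Section~\ref{sec:examples} gives examples. The proofs are in Section~\ref{sec:proof} and the appendices.

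\subsection{Related work}
\paragraph{Retention and switching budgets.}
\citet{nguyen2026} shows that excess $O(G(J))$ at horizon $2^J$, with $G(J)=o(J)$, requires $\Omega(J^2/G(J))$ revisions, and that deterministic checkpoints attain every feasible pair of charge and profile. Theorem~\ref{thm:price} is a minimax counterpart of this reciprocal law for function classes. Checkpoints cannot be used here, since the adversary can place all informative covariates between two of them.

For linear bandits, \citet{abbasi2011} use $O(d\log T)$ policy switches, and \citet{ruan2021} give further upper and lower bounds. For general classes, the switching bounds of \citet{kong2021}, \citet{xiong2023} and \citet{zhao2023} grow at least linearly with a version of the eluder dimension \citep{russo2013}. These methods also cover reinforcement learning, which we do not treat. They rely on optimism, and the eluder dimension can be $|\F|-1$ when the regression regret is $O(\log|\F|)$. With iid contexts, offline regression permits very few updates \citep{simchilevi2022,qin2026}. Those arguments use the common context distribution.

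\paragraph{Regression oracles, mistake bounds and robust centers.}
\citet{foster2020} reduce contextual bandits to online regression through the action probabilities of \citet{abe1999}. Their policy can change at every round. For delayed feedback, \citet{levy2025} add a stability assumption on the oracle. They also show that an oracle guaranteed only on well-specified data is insufficient in that setting. We use a guarantee on every label sequence, as \citet{foster2020} do.

Updating only after a large discrepancy is the conservative rule of mistake-bound learning \citep{littlestone1988} and of private multiplicative weights \citep{hardt2010}. With square-loss regret $R$ and tolerance $\alpha$, the usual count is $R/\alpha^2$. At the tolerance $\alpha^2=R/T$ needed here, that count equals $T$. Proposition~\ref{prop:predictor} removes the dependence on $\alpha$. Its window uses the classical device of placing each label on the side opposite the forecast \citep{dawid1985}. Our random revision times resemble the online subsampling of \citet{kong2021}. The mean comparison in Lemma~\ref{lem:center} is a standard change-of-expectation inequality \citep[see][]{derumigny2023}, and intersecting intervals of different widths follows \citet{lepskii1990}.

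\section{Model and main results}\label{sec:model}
\paragraph{Notation.}
Logarithms are natural unless a base is shown, and $[d]=\{1,\ldots,d\}$. A \emph{predictor} is a measurable map from a covariate space $\X$ to $[0,1]$. The class $\F$ is a nonempty set of predictors.

\subsection{Predictors and information}
An \emph{environment} fixes $f\in\F$ and rules for producing covariates and labels. Round $t\le T$ has three steps.
\begin{enumerate}
\item The environment chooses $x_t$. It may use $f$ and the whole past, including all earlier random draws of the policy.
\item The policy issues a predictor $g_t$, using its past observations, $x_t$ and randomization.
\item A label $y_t\in[0,1]$ is revealed. Its conditional mean, given everything before it, is $f(x_t)$.
\end{enumerate}
A policy is \emph{committed} if $g_t$ is already determined at the end of round $t-1$. The environment then knows $g_t$ when it chooses $x_t$. Our lower bounds apply to all policies.

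\subsection{Error and revision charges}
The error and the number of revisions are the random variables
\[
 L_T=\sum_{t=1}^T\bigl(g_t(x_t)-f(x_t)\bigr)^2,\qquad
 N_T=\sum_{t=2}^T\ind_{\{g_t\ne g_{t-1}\}}.
\]
A change at any covariate counts as a revision. For finite $\X$ and $\F$ and a charge $c\ge0$, define
\begin{equation}\label{eq:value}
 V_T(c)=\inf_{\text{policies}}\ \sup_{\text{environments}}\ \E[L_T+cN_T],
\end{equation}
where the environments have labels in $\{0,1\}$. Thus $V_T(0)$ is the unrestricted minimax error of $\F$.

\subsection{The oracle assumption}
An oracle is a deterministic measurable map $\Or$. It takes a finite list $h$ of pairs in $\X\times[-1,2]$ and a covariate $x$, and returns $\Or(h,x)\in\R$. For $h=((x_s,z_s))_{s\le\ell}$, with prefixes $h_{<s}$, put
\[
 \Reg(h,f)=\sum_{s=1}^{\ell}\Bigl\{\bigl(\Or(h_{<s},x_s)-z_s\bigr)^2-\bigl(f(x_s)-z_s\bigr)^2\Bigr\}.
\]
\begin{assumption}[$(n,R)$-oracle]\label{ass:oracle}
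For a known integer $n\ge1$ and a known $R\ge1$, we have $\Reg(h,f)\le R$ for every $f\in\F$ and every list $h$ of length at most $n$.
\end{assumption}
A guarantee at length exactly $n$ is enough, since padding with pairs $(x,f(x))$ cannot decrease $\Reg(h,f)$. The oracle may be improper and may change arbitrarily after one label. The label range $[-1,2]$ lets us place a synthetic label at unit distance on either side of any value in $[0,1]$.

\subsection{The reduction and the price of a revision}
\begin{theorem}[Oracle reduction]\label{thm:oracle}
Under Assumption~\ref{ass:oracle}, for every horizon $T$ there is a committed policy such that, in every environment,
\begin{equation}\label{eq:main}
 \E N_T\le2^{17}R,\qquad \E L_T\le2^{18}\lceil T/n\rceil R.
\end{equation}
For a universal $C$ and every $u>0$, with probability at least $1-3e^{-u}$,
\begin{equation}\label{eq:tail}
 N_T\le C(1+u)R,\qquad L_T\le C(1+u)\lceil T/n\rceil R.
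\end{equation}
The policy accesses $\F$ only through $\Or$, on lists of length at most $n$. Evaluating an issued predictor at one covariate takes at most $n/R$ calls, and each round needs one further call.
\end{theorem}
The choice $n=T$ gives error $O(R)$ with $O(R)$ revisions. For $T>n$, the same revision budget maintains average error $O(R/n)$, however large $T$ is.

\begin{theorem}[Minimax price of revisions]\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(a)] For all finite $\X$ and $\F$, all $T\ge1$ and all $c\ge0$,
\[
 \sqrt{V_T(c)}\le\sqrt{V_T(0)}+4\sqrt{c\log|\F|}.
\]
\item[(b)] For every integer $M\ge2$ and every $c>0$,
\[
 \frac{\sqrt c+c}{128}\,\lfloor\log_2M\rfloor
 \le\sup_{\X,\ |\F|\le M,\ T}\{V_T(c)-V_T(0)\}
 \le16(\sqrt c+c)\log M.
\]
\end{enumerate}
\end{theorem}
Part (a) compares with the exact value $V_T(0)$ of each class. It has no other dependence on $T$ or $|\X|$.

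\paragraph{Proof route.}
Lemma~\ref{lem:window} forces oracle regret at one distance scale. Proposition~\ref{prop:predictor} combines all scales into one predictor, and Section~\ref{sec:rule} chooses the revision times. For Theorem~\ref{thm:price}(a), Proposition~\ref{prop:posterior} tracks an arbitrary posterior, and Section~\ref{sec:minimax} passes to the minimax value. Section~\ref{sec:necessity} proves part (b).

\section{Bandit regret and revision thresholds}\label{sec:consequences}
The results of this section are proved in Appendix~\ref{app:consequences}.

\subsection{Contextual bandits}
Let $\X=\mathcal S\times[K]$. Before each round, the learner fixes a map from contexts to distributions on $[K]$. An adaptive adversary then chooses $s_t\in\mathcal S$. The learner draws $a_t$ from its distribution at $s_t$ and observes a reward in $[0,1]$ with conditional mean $f(s_t,a_t)$, where $f\in\F$. A \emph{policy switch} is a change of the map. The regret is $\E\sum_t\{\max_af(s_t,a)-f(s_t,a_t)\}$.

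\begin{corollary}[Oracle-efficient bandits with few switches]\label{cor:bandit}
Given a $(T,R)$-oracle, there is a learner with regret $O(\sqrt{KTR})$ and $O(R)$ expected policy switches. It makes at most $1+KT/R$ oracle calls per round. The implied constants are universal.
\end{corollary}
This is the regret order that \citet{foster2020} obtain with up to $T-1$ switches.

\subsection{Necessary revision budgets}
\begin{proposition}[Block lower bound]\label{prop:lower}
Suppose that $\F$ realizes all $2^d$ patterns of values $1/2\pm\gamma$ on some $d\le T$ covariates. There is a mixture of environments with binary labels under which every policy satisfies
\[
 \E L_T\ge\gamma^2\lfloor T/d\rfloor\,(d/2-\E N_T),\qquad
 \E[L_T+cN_T]\ge\frac d2\min\{c,\gamma^2\lfloor T/d\rfloor\}.
\]
For every $d\le T$, there is also a two-action bandit class of size $2^d$ on which every learner with at most $d/4$ expected switches has worst-case regret at least $T/16$.
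\end{proposition}
A class of size $2^d$ has a $(T,6d)$-oracle (Section~\ref{sec:examples}). Taking $\gamma=1/2$ and $R=6d$, a budget of $R/24$ revisions therefore forces linear error and linear regret. The order of the budget in Theorem~\ref{thm:oracle} and Corollary~\ref{cor:bandit} cannot be reduced.

\begin{corollary}[Power profiles]\label{cor:power}
Suppose that $\F$ has an $(n,An^r)$-oracle for every $n$, where $A\ge1$ and $0<r<1$. For $2^{17}A\le S\le T^r$, a committed policy has $\E N_T\le S$ and $\E L_T=O(TS^{1-1/r})$, with a constant depending on $A$ and $r$. For the $1$-Lipschitz functions from $[0,1]$ to $[0,1]$, one may take $r=1/3$, and the minimax error under each such budget is $\Theta(T/S^2)$.
\end{corollary}

\subsection{The leading constant}
\begin{corollary}[Preserving the minimax error]\label{cor:constant}
Let $\X$ and $\F$ be finite with $|\F|\ge2$, and let $0<\varepsilon\le1$. One policy satisfies, in every environment with binary labels,
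\[
 \E L_T\le(1+4\varepsilon)V_T(0),\qquad \E N_T\le80\,\varepsilon^{-2}\log|\F|.
\]
\end{corollary}

Table~\ref{tab:budgets} lists the resulting regimes.
\begin{table}[ht]
\centering
\caption{Cumulative error under an expected revision budget.}\label{tab:budgets}
\begin{tabular}{llll}\toprule
Setting & Budget & Error & Result\\\midrule
$(T,R)$-oracle & $R/24$ & $\Omega(T)$ for some class & Proposition~\ref{prop:lower}\\
$(T,R)$-oracle & $O(R)$ & $O(R)$ & Theorem~\ref{thm:oracle}\\
Regret $O(n^r)$ at every $n$ & $S\le T^r$ & $O(TS^{1-1/r})$ & Corollary~\ref{cor:power}\\
Finite class & $\omega(\log|\F|)$ & $(1+o(1))V_T(0)$ & Corollary~\ref{cor:constant}\\\bottomrule
\end{tabular}
\end{table}

\section{Verification of the assumption and model examples}\label{sec:examples}
\paragraph{Finite classes.}
The map $p\mapsto\exp\{-(p-z)^2/(2B^2)\}$ is concave where $|p-z|\le B$. The exponentially weighted average consequently has regret at most $2B^2\log|\F|$ \citep[Section~3.3]{cesa2006}. With $B=2$, Assumption~\ref{ass:oracle} holds for every $n$ with $R=8\log|\F|$, provided $|\F|\ge2$. With $B=1$, taking expectations gives
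\begin{equation}\label{eq:vzero}
 V_T(0)\le2\log|\F|.
\end{equation}

\paragraph{Noisy thresholds.}
Let $f_i(x)=1/4+\ind_{\{x\ge i\}}/2$ for $i,x\in[M]$. The functions $f_i$ and $f_{i+1}$ differ only at $i$, so the eluder dimension at small scales is at least $M-1$. The exponential weights are constant in $i$ between consecutive observed covariates. Each oracle call therefore takes a number of arithmetic operations polynomial in $n$ and $\log M$. Theorem~\ref{thm:oracle} gives $O(\log M)$ revisions in polynomial time, although the eluder dimension is exponential in the length of a covariate.

\paragraph{Linear and nonparametric classes.}
Let $f_w(x)=(1+\langle w,x\rangle)/2$, with $w$ and $x$ in the unit ball of $\R^d$. Applied to the labels $z-1/2$, the Vovk--Azoury--Warmuth forecaster gives $R=1+3d\log(1+n/d)$ \citep[Section~11.8]{cesa2006}. If the supremum-norm metric entropy of $\F$ at radius $\delta$ is $O(\delta^{-p})$ with $0<p<2$, then for any fixed bounded label range there is a deterministic forecaster with regret $O(n^{p/(p+2)})$ \citep{rakhlin2014,gaillard2015}. The Lipschitz class in Corollary~\ref{cor:power} has $p=1$.

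\section{Proof of the main results}\label{sec:proof}

\subsection{A simulated window forces regret}
Fix a list $h$ and a covariate $x$. A \emph{window} is a list $w=((x,z_s))_{s\le\ell}$ with labels in $[-1,2]$. Let $o_s$ be the oracle's prediction at $x$ after $h$ and the first $s-1$ pairs of $w$. Define
\[
 \Gamma_w(v)=\sum_{s=1}^{\ell}\{(o_s-z_s)^2-(v-z_s)^2\},\qquad v\in[0,1].
\]
Appending $w$ to $h$ increases $\Reg(h,f)$ by exactly $\Gamma_w(f(x))$.

\begin{lemma}[One distance scale]\label{lem:window}
Given $h$, $x$ and an interval $[a-r,a+r]\subseteq[0,1]$ with $r>0$, one can compute a sign $\sigma$ and a window $w$ of length $\ell\le1/(4r^2)$, using $\ell$ oracle calls, such that
\begin{equation}\label{eq:window}
 \Gamma_w(v)\ge2^{-8}-\frac{32(v-b)^2}{r^2}
\end{equation}
for every $v\in[0,1]$ and every $b$ with $r/2\le\sigma(b-a)\le r$.
\end{lemma}
\begin{proof}
\emph{Construction.} Put
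\[
 \eta=8r^2,\qquad k=\lceil1/(32r)\rceil,\qquad \ell_*=\lceil1/(32r^2)\rceil.
\]
Since $r\le1/2$ and $\lceil q\rceil\le\max\{1,2q\}$ for $q>0$,
\begin{equation}\label{eq:params}
 k\le\frac1{2r},\qquad \ell_*\le\frac1{4r^2},\qquad k-1<\frac1{32r},\qquad \eta(k-1)<\frac r4.
\end{equation}
Start from $W_0=0$. At step $s$, set $\varphi_s=a+\eta W_{s-1}$ and query $o_s$. Let $\sigma_s=1$ if $o_s\le\varphi_s$ and $\sigma_s=-1$ otherwise. Set
\[
 z_s=\varphi_s+\sigma_s,\qquad W_s=W_{s-1}+\sigma_s.
\]
Stop at the first $\ell$ with $|W_\ell|=k$ or $\ell=\ell_*$. Write $W=W_\ell$, and return $\sigma=-1$ if $W=-k$ and $\sigma=1$ otherwise. For $s\le\ell$ we have $|W_{s-1}|\le k-1$, so $|\varphi_s-a|<r/4$. In particular, $z_s\in[-1,2]$.

\emph{Regret identity.} The choice of $\sigma_s$ gives $(o_s-z_s)^2\ge1$. Put $u=v-a$. Using $2\sigma_sW_{s-1}=W_s^2-W_{s-1}^2-1$, we obtain
\begin{equation}\label{eq:energy}
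\begin{aligned}
 \Gamma_w(v)&\ge\sum_{s=1}^{\ell}\{2\sigma_s(v-\varphi_s)-(v-\varphi_s)^2\}\\
 &=2uW-\eta W^2+\eta\ell-\sum_{s=1}^{\ell}(v-\varphi_s)^2.
\end{aligned}
\end{equation}

\emph{Values near $b$.} Suppose that $|v-b|\le r/4$. Then $r/4\le\sigma u\le5r/4$ and $|v-\varphi_s|\le3r/2$. There are three cases.

If $k=1$, then $r\ge1/32$, $\ell=1$, $W=\sigma$ and $\varphi_1=a$. Since $0\le\sigma u\le1$, the right side of \eqref{eq:energy} is $2\sigma u-u^2\ge\sigma u\ge2^{-7}$.

If $k\ge2$ and $|W|=k$, then $r<1/32$, $W=\sigma k$ and $\ell\ge k$. Hence
\[
\begin{aligned}
 \Gamma_w(v)&\ge2\sigma uk-\eta k^2+(\eta-\tfrac94r^2)\ell
 \ge k\{2\sigma u-\eta(k-1)-\tfrac94r^2\}\\
 &\ge k\Bigl(\frac r2-\frac r4-\frac r8\Bigr)\ge2^{-8}.
\end{aligned}
\]

If $|W|<k$, then $\ell=\ell_*\ge1/(32r^2)$ and $|W|<1/(32r)$. Hence
\[
 \Gamma_w(v)\ge-2|u||W|-\eta W^2+\tfrac{23}4r^2\ell_*
 \ge\frac1{32}\Bigl(-\frac52-\frac14+\frac{23}4\Bigr)=\frac3{32}.
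\]
In each case $\Gamma_w(v)\ge2^{-8}$, which implies \eqref{eq:window}.

\emph{Values far from $b$.} Suppose that $\delta=|v-b|>r/4$. Then $|u|\le\delta+r\le5\delta$ and $|v-\varphi_s|\le6\delta$. Since $\ell\ge|W|$, we have $\eta(W^2-\ell)\le\eta k(k-1)\le k\delta$. Equations \eqref{eq:params} and \eqref{eq:energy} give
\[
 \Gamma_w(v)\ge-11k\delta-36\ell_*\delta^2
 \ge-\frac{11\delta}{2r}-\frac{9\delta^2}{r^2}\ge-\frac{31\delta^2}{r^2}.
\]
Finally $\delta^2/r^2>2^{-8}$, so \eqref{eq:window} holds here as well.
\end{proof}

\subsection{One predictor for all distance scales}
Lemma~\ref{lem:window} forces regret against one end of the interval, but the oracle determines which end. We therefore predict away from that end. If the truth later appears to lie there, a window is already available to pay for the revision.

\begin{proposition}[A predictor with certified discrepancies]\label{prop:predictor}
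For every $\alpha>0$ and list $h$, there is a predictor $g_h$ with the following properties. Computing $g_h(x)$ takes at most $\alpha^{-2}$ oracle calls. For every $b\in[0,1]$ with $\gamma=|g_h(x)-b|>\alpha$, this computation supplies a window $w(h,x,b)$ of length at most $\gamma^{-2}$ such that
\begin{equation}\label{eq:certificate}
 \Gamma_{w(h,x,b)}(v)\ge2^{-8}-2^7\,\frac{(v-b)^2}{\gamma^2}\qquad(v\in[0,1]).
\end{equation}
\end{proposition}
\begin{proof}
Start with the interval $[0,1]$. While the current interval $[a-r,a+r]$ has $r>\alpha$, apply Lemma~\ref{lem:window} and remove the points $b$ with $r/2<\sigma(b-a)\le r$. Every application starts from the same list $h$. Each removal multiplies $r$ by $3/4$. Let $g_h(x)$ be the midpoint of the final interval. This is a measurable function of $x$, since it results from finitely many comparisons of oracle values. The number of calls is at most
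\[
 \frac1{4\alpha^2}\sum_{j\ge0}(9/16)^j\le\alpha^{-2}.
\]
If $\gamma>\alpha$, then $b$ is outside the final interval. It was therefore removed from some interval of half-width $r$. That interval also contains $g_h(x)$, so $\gamma\le2r$. Its window has length at most $1/(4r^2)\le\gamma^{-2}$, and \eqref{eq:window} implies \eqref{eq:certificate}.
\end{proof}

\subsection{Sufficiency: the revision rule}\label{sec:rule}
We now prove Theorem~\ref{thm:oracle}. Put
\[
 \lambda=\lceil T/n\rceil,\qquad m=\lceil2^9R\rceil,\qquad \alpha=\sqrt{m/n}.
\]

\paragraph{Internal benchmark.}
Run the oracle on the observed pairs, restarting it every $n$ rounds. Let $b_t$ be its prediction at $x_t$, clipped to $[0,1]$. These predictions are never issued. Clipping cannot increase the loss, so
\begin{equation}\label{eq:benchmark}
 \sum_{t=1}^TD_t\le\lambda R,\qquad D_t=(b_t-y_t)^2-(f(x_t)-y_t)^2.
\end{equation}
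Write $e_t=(b_t-f(x_t))^2$ and $Q=\sum_te_t$. Given everything before $y_t$, the conditional mean of $D_t$ is $e_t$. Hence $\E Q\le\lambda R$.

\paragraph{Policy.}
Maintain a second list $h$, initially empty, and issue $g_t=g_h$. At the end of round $t$, put $\gamma_t=|g_t(x_t)-b_t|$. Draw $\xi_t\in\{0,1\}$ with conditional success probability
\begin{equation}\label{eq:coin}
 p_t=\lambda^{-1}\gamma_t^2\,\ind_{\{\gamma_t>\alpha\}}.
\end{equation}
If $\xi_t=1$, append $w(h,x_t,b_t)$ to $h$. If $h$ now contains $m$ windows, call it \emph{complete} and replace it by the empty list.

This policy is committed, and $N_T\le U:=\sum_t\xi_t$. Every window, whether appended or only simulated, has length at most $\alpha^{-2}=n/m$. Thus all lists have length at most $n$. The claims about oracle calls follow from $n/m\le n/R$.

\paragraph{Revisions.}
Let $Z_t=e_t/\gamma_t^2$ if $\gamma_t>\alpha$, and $Z_t=0$ otherwise. Consider a complete list, and let $I$ be the set of $m$ rounds that contributed its windows. Sum \eqref{eq:certificate} at $v=f(x_t)$ over $t\in I$. Assumption~\ref{ass:oracle} holds for every list, however it was selected, so
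\[
 2^{-9}m\ge R\ge2^{-8}m-2^7\sum_{t\in I}Z_t.
\]
Therefore $\sum_{t\in I}2^{16}Z_t/m\ge1$. This remains true when each summand is truncated at one. There are $\lfloor U/m\rfloor$ complete lists, with disjoint sets $I$. Consequently
\begin{equation}\label{eq:count}
 U\le m(1+Y),\qquad Y=\sum_{t=1}^T\xi_t\min\{1,2^{16}Z_t/m\}.
\end{equation}
The probability \eqref{eq:coin} cancels the denominator of $Z_t$, giving $p_tZ_t\le e_t/\lambda$. Hence
\[
 \E U\le m+2^{16}\lambda^{-1}\E Q\le(513+2^{16})R\le2^{17}R.
\]

\paragraph{Error.}
We have $\gamma_t^2\le\alpha^2+\lambda p_t$ and $\alpha^2T\le\lambda m$. Thus
\begin{equation}\label{eq:error}
 L_T\le2Q+2\sum_t\gamma_t^2\le2Q+2\lambda m+2\lambda\sum_tp_t.
\end{equation}
Since $\E\sum_tp_t=\E U$, it follows that $\E L_T\le2\lambda R(1+513+513+2^{16})\le2^{18}\lambda R$. This proves \eqref{eq:main}. Appendix~\ref{app:tail} derives \eqref{eq:tail} from \eqref{eq:benchmark}, \eqref{eq:count} and \eqref{eq:error}.

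\subsection{Retention under a moving posterior}
For the rest of this section, $\X$ and $\F$ are finite. For a distribution $P$ on $\F$, let $\mu_P(x)$ and $s_P(x)$ be the mean and standard deviation of $f(x)$, and let $H(P)$ be the entropy. Write $\rho(P,P')=\lVert\sqrt P-\sqrt{P'}\rVert_2$.

The example in Section~\ref{sec:intro} shows why $\mu_P$ cannot be retained. A small part of the posterior can disappear, leaving a persistent bias and no posterior variance. The next lemma gives a predictor whose bias is controlled by the \emph{later} variance.

\begin{lemma}[Common center]\label{lem:center}
Let $0<\varepsilon\le1$. For every distribution $P_0$ on $\F$, there is a predictor $g[P_0]$ such that
\[
 |g[P_0](x)-\mu_P(x)|\le\sqrt\varepsilon\,s_P(x)
\]
for every $x\in\X$ and every $P$ with $\rho(P,P_0)\le\sqrt\varepsilon/4$.
\end{lemma}
\begin{proof}
Fix $x$ and omit it from $\mu$ and $s$. Take $P,P'$ in the stated ball, so that $\rho(P,P')\le\sqrt\varepsilon/2$. Put $\Delta=|\mu_P-\mu_{P'}|$ and $\bar\mu=(\mu_P+\mu_{P'})/2$. By Cauchy--Schwarz,
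\[
\begin{aligned}
 \Delta&=\Bigl|\sum_f(f(x)-\bar\mu)\bigl(\sqrt{P(f)}+\sqrt{P'(f)}\bigr)\bigl(\sqrt{P(f)}-\sqrt{P'(f)}\bigr)\Bigr|\\
 &\le\rho(P,P')\Bigl\{\sqrt{s_P^2+\Delta^2/4}+\sqrt{s_{P'}^2+\Delta^2/4}\Bigr\}
 \le\frac{\sqrt\varepsilon}2(s_P+s_{P'}+\Delta).
\end{aligned}
\]
Since $\varepsilon\le1$, this gives $\Delta\le\sqrt\varepsilon(s_P+s_{P'})$. Thus no left endpoint $\mu_{P'}-\sqrt\varepsilon s_{P'}$ exceeds a right endpoint $\mu_P+\sqrt\varepsilon s_P$. All left endpoints are at most one, and all right endpoints are nonnegative. Define $g[P_0](x)$ as the larger of zero and the supremum of the left endpoints.
\end{proof}

\begin{proposition}[Posterior retention]\label{prop:posterior}
Let $f$ be a random element of $\F$, let $(\G_t)_{t\le T}$ be a filtration, and let $\Pi_t$ be the law of $f$ given $\G_t$. Start with the anchor $P_0=\Pi_1$. At time $t$, replace $P_0$ by $\Pi_t$ if $\rho(\Pi_t,P_0)>\sqrt\varepsilon/4$, and then issue $g_t=g[P_0]$. Then
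\[
 \bigl(g_t(x)-\mu_{\Pi_t}(x)\bigr)^2\le\varepsilon\,s_{\Pi_t}(x)^2\quad\text{for all }t,x,
 \qquad \E N_T\le\frac{16\log|\F|}{\varepsilon}.
\]
\end{proposition}
\begin{proof}
The first bound is Lemma~\ref{lem:center}. For the second, let $\tau\le\tau'\le T$ be stopping times. The posterior is a martingale, so $\E[\Pi_{\tau'}\mid\G_\tau]=\Pi_\tau$. In particular $\Pi_{\tau'}\ll\Pi_\tau$ almost surely, and
\begin{equation}\label{eq:entropy}
 \E\KL(\Pi_{\tau'}\Vert\Pi_\tau)=\E H(\Pi_\tau)-\E H(\Pi_{\tau'}).
\end{equation}
This is the logarithmic-loss form of the risk-energy identity in \citet{nguyen2026}. Jensen's inequality also gives
\[
 \KL(P\Vert P')\ge-2\log\sum_f\sqrt{P(f)P'(f)}\ge\rho(P,P')^2.
\]
Let $\tau_0=1$, and let $\tau_j$ be the time of the $j$th replacement, or $T$ if there is none. Each replacement has $\KL(\Pi_{\tau_j}\Vert\Pi_{\tau_{j-1}})>\varepsilon/16$. Summing \eqref{eq:entropy} over $1\le j<T$ yields $(\varepsilon/16)\E N_T\le\E H(\Pi_1)\le\log|\F|$.
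\end{proof}

\subsection{From posteriors to the minimax value}\label{sec:minimax}
We prove Theorem~\ref{thm:price}(a). Fix $0<\varepsilon\le1$, and restrict predictor values to a finite grid in $[0,1]$ of mesh $\delta$. The game in \eqref{eq:value} is then finite and has perfect recall, with the labels as chance moves. A pure strategy of the environment consists of $f$ and a map from past covariates, predictors and labels to the next covariate. By von Neumann's theorem, the value is the maximum, over mixtures of these strategies, of the cost of a best response. By Kuhn's theorem, an optimal policy can be played with a fresh random draw at each round, given the public history. Seeing its earlier draws then gives the environment no advantage. Hence $V_T(c)$ is at most the value of this finite game.

Fix a mixture of environments. Respond with the rule of Proposition~\ref{prop:posterior}, using $\G_t=\sigma(x_1,y_1,\ldots,y_{t-1},x_t)$ and rounding each predictor to the grid. This deterministic response is defined recursively, since $\Pi_t$ depends only on the mixture, the history and the responses before round $t$. On histories of probability zero, define it arbitrarily. Rounding adds no revisions and at most $2\delta T$ error. Put $B=\sum_t\E\,s_{\Pi_t}(x_t)^2$. Before rounding, conditional orthogonality gives
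\[
 \E L_T=B+\sum_t\E\bigl(g_t(x_t)-\mu_{\Pi_t}(x_t)\bigr)^2\le(1+\varepsilon)B.
\]

We claim that $B\le V_T(0)$. Modify each environment in the mixture so that it simulates our deterministic response and ignores the predictors actually issued. Against any policy, the joint law of $f$ and the data is then the one just considered, and it is independent of that policy's randomization. The posterior mean minimizes squared error. Every policy therefore has average error at least $B$ under the modified mixture, which proves the claim.

Letting $\delta\downarrow0$, we obtain, with $V=V_T(0)$ and $\kappa=16c\log|\F|$,
\[
 V_T(c)\le(1+\varepsilon)V+\kappa/\varepsilon\qquad(0<\varepsilon\le1).
\]
If $0<\kappa\le V$, take $\varepsilon=\sqrt{\kappa/V}$. If $\kappa>V$, take $\varepsilon=1$ and use $V\le\sqrt{\kappa V}$. If $\kappa=0$, let $\varepsilon\downarrow0$. In each case $V_T(c)\le(\sqrt V+\sqrt\kappa)^2$.

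\subsection{Necessity: posterior motion forces a charge}\label{sec:necessity}
The upper bound in Theorem~\ref{thm:price}(b) follows from part (a) and \eqref{eq:vzero}. For the lower bound, put $d=\lfloor\log_2M\rfloor$, $\X=[d]$ and $\F=\{1/2-\gamma,1/2+\gamma\}^d$.

\paragraph{Large charges.}
For $c\ge1$, take $\gamma=1/2$. Predicting $1/2$ at each covariate until its first label gives $V_T(0)\le d/4$. For large $T$, Proposition~\ref{prop:lower} gives $V_T(c)\ge cd/2$. The difference is at least $cd/4$.

\paragraph{Small charges.}
For $c<1$, take $\gamma^2=\sqrt c/16$, so that $\gamma\le1/4$. Give one coordinate the uniform prior on its two values. Let $\mu_j$ and $v_j$ be its posterior mean and variance after $j$ labels, and put $B_\ell=\sum_{j=0}^{\ell-1}\E v_j$. Comparison with a majority vote and Hoeffding's inequality give $\E v_j\le4\gamma^2e^{-2j\gamma^2}$. Thus $B_\infty<\infty$.

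Consider the policy that issues these posterior means coordinatewise. By symmetry, the mean squared error of $\mu_j$ is $\E v_j$ under either value of the coordinate. In any environment, the labels at each covariate can be generated as successive terms of an iid sequence. The error at that covariate is a partial sum of the errors along the whole sequence. Hence $V_T(0)\le dB_\infty$ for every $T$.

Now draw $f$ uniformly, let $T=d\ell$, and present each covariate for $\ell$ consecutive rounds. Let $\nu_t$ be the posterior mean of $f(x_t)$ before $y_t$. Every policy satisfies
\[
 \E L_T=dB_\ell+\E\sum_t(g_t(x_t)-\nu_t)^2.
\]
Bayes' rule gives $\mu_{j+1}-\mu_j=v_j(y-\mu_j)/\{\mu_j(1-\mu_j)\}$, where $y$ is the next label. As $v_j\le\gamma^2$ and $1/4\le\mu_j\le3/4$, we get $(\mu_{j+1}-\mu_j)^2/4\le4\gamma^4\le c$.

Let $\mathcal J$ be the set of $t$ for which rounds $t$ and $t+1$ lie in the same block. If $t\in\mathcal J$ and $g_{t+1}=g_t$, then
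\[
 (g_t(x_t)-\nu_t)^2+(g_{t+1}(x_{t+1})-\nu_{t+1})^2\ge\tfrac12(\nu_{t+1}-\nu_t)^2.
\]
Each round belongs to at most two such pairs. Therefore
\[
 \sum_t(g_t(x_t)-\nu_t)^2+cN_T
 \ge\sum_{t\in\mathcal J}\min\{c,\tfrac14(\nu_{t+1}-\nu_t)^2\}
 =\frac14\sum_{t\in\mathcal J}(\nu_{t+1}-\nu_t)^2.
\]
By orthogonality of martingale increments, the last sum has expectation $d(\gamma^2-\E v_{\ell-1})$. Consequently
\[
 V_T(c)-V_T(0)\ge d\Bigl\{B_\ell-B_\infty+\frac{\gamma^2-\E v_{\ell-1}}4\Bigr\}
 \xrightarrow[\ell\to\infty]{}\frac{d\sqrt c}{64}.
\]
In both ranges of $c$, the supremum is at least $d\max\{c,\sqrt c\}/64$. This completes the proof of Theorem~\ref{thm:price}.

\section{Discussion and limitations}\label{sec:discussion}
The regret of a regression oracle bounds both the estimation error and the number of deployments needed to attain it. No further complexity measure of the class is required. For finite classes, the additional minimax cost grows as the square root of a small charge and linearly in a large one.

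Theorem~\ref{thm:oracle} needs a deterministic oracle whose guarantee covers all label sequences in $[-1,2]$. A guarantee on well-specified data, or on labels in $[0,1]$ alone, does not suffice for our proof. The issued predictor is improper, and evaluating it can cost $n/R$ oracle calls. The result therefore saves deployments at the expense of computation. Its numerical constants are large and have not been optimized. Revision budgets hold in expectation or with high probability, and both theorems assume that the conditional mean belongs to $\F$.

The policy in Theorem~\ref{thm:price} comes from a minimax argument and may inspect the current covariate before revising. We do not know whether a committed policy attains the same bound. We also do not know whether $\log|\F|$ in that theorem can be replaced by the regret of an arbitrary oracle. Finally, Proposition~\ref{prop:posterior} needs only $O(\varepsilon^{-1}\log|\F|)$ revisions on average under any prior, and it remains open whether the worst-case budget in Corollary~\ref{cor:constant} can be reduced to this order.

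\appendix
\section{Tail bounds for the oracle reduction}\label{app:tail}
We use the notation of Section~\ref{sec:rule}. Expanding the squares gives
\[
 D_t=e_t+2(b_t-f(x_t))(f(x_t)-y_t).
\]
The second term is conditionally centered and ranges over an interval of length $2\sqrt{e_t}$. By Hoeffding's lemma, $\exp(e_t/2-D_t)$ has conditional mean at most one. With \eqref{eq:benchmark}, this gives $\E\exp(Q/2)\le\exp(\lambda R)$.

If $X\in[0,1]$ has mean $q$, convexity gives $\E\exp(X)\le\exp(2q)$ and $\E\exp(-X)\le\exp(-q/2)$. Apply the first inequality conditionally to the summands of $Y$, whose conditional means are at most $2^{16}e_t/(\lambda m)$. Apply the second conditionally to the $\xi_t$. By Markov's inequality, each of the bounds
\[
 Q\le2\lambda R+2u,\qquad
 Y\le\frac{2^{17}Q}{\lambda m}+u,\qquad
 \sum_tp_t\le2U+2u
\]
fails with probability at most $e^{-u}$. Suppose that all three hold. Since $m\ge2^9R$ and $\lambda R\ge1$, we have $Y\le2^9(1+u)+u$. Substituting in \eqref{eq:count} and \eqref{eq:error}, with $m\le513R$, proves \eqref{eq:tail}.

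\section{Proofs of the bandit and revision consequences}\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:bandit}]
We include the inverse-gap calculation of \citet{abe1999} and \citet{foster2020}. Fix $\beta>0$, a predictor $g$ and a context, and omit the context from the notation. Let $\hat a$ be the smallest maximizer of $g$, and put $\Delta_a=g(\hat a)-g(a)$. Set
\[
 q(a)=\frac1{K+\beta\Delta_a}\quad(a\ne\hat a),\qquad q(\hat a)=1-\sum_{a\ne\hat a}q(a).
\]
Then $1/q(a)\le K+\beta\Delta_a$ for every $a$. Write $\mathcal E=\sum_aq(a)(g(a)-f(a))^2$. For any action $a^*$,
\[
\begin{aligned}
 f(a^*)-\sum_aq(a)f(a)
 &=\sum_aq(a)\Delta_a+\sum_aq(a)\{g(a)-f(a)\}+\{f(a^*)-g(a^*)\}-\Delta_{a^*}\\
 &\le\frac{K-1}\beta+\Bigl(\frac{\beta\mathcal E}2+\frac1{2\beta}\Bigr)
   +\Bigl(\frac{\beta\mathcal E}2+\frac1{2\beta q(a^*)}\Bigr)-\Delta_{a^*}\\
 &\le\frac{2K}\beta+\beta\mathcal E.
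\end{aligned}
\]
Run the policy of Theorem~\ref{thm:oracle} with $n=T$ on the covariates $x_t=(s_t,a_t)$, and draw $a_t$ from these probabilities with $g=g_t$. The policy is committed, so this draw can be regarded as part of the environment's choice of $x_t$. For fixed $\beta$, the map from contexts to distributions changes only when $g_t$ does. The regret is at most $2KT/\beta+2^{18}\beta R$. Take $\beta=2^{-9}\sqrt{2KT/R}$. Each round evaluates $g_t$ at $K$ covariates, which gives the number of calls.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose one function for each pattern, draw the pattern uniformly, and use Bernoulli labels. Present the $d$ covariates in consecutive blocks of $\lfloor T/d\rfloor$ rounds, and fill the remaining rounds arbitrarily. The predictor issued in the first round of a block is independent of that block's sign. With probability at least $1/2$, its value there is at distance at least $\gamma$ from the truth. Call such a block \emph{wrong}. The expected number of wrong blocks is at least $d/2$. Each wrong block either has a revision after its first round or contributes error at least $\gamma^2\lfloor T/d\rfloor$. Both inequalities follow.

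For bandits, give each of $d$ contexts a uniformly random good action with reward one, and give the other action reward zero. Use the same blocks. With probability at least $1/2$, the map in force at the start of a block gives the bad action probability at least $1/2$. The regret is the expected sum of the probabilities of bad actions. With at most $d/4$ expected switches, it is at least $\frac12\lfloor T/d\rfloor(d/2-d/4)\ge T/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Take $n=\lfloor(2^{-17}S/A)^{1/r}\rfloor$, so that $1\le n\le T$. Theorem~\ref{thm:oracle} gives $\E N_T\le S$ and $\E L_T\le2^{19}ATn^{r-1}=O(TS^{1-1/r})$. Section~\ref{sec:examples} supplies $r=1/3$ for the Lipschitz class. For the converse, let $d=\lceil4S\rceil\le T$. By linear interpolation, that class realizes every pattern $1/2\pm1/(2d)$ at the points $1/d,\ldots,d/d$. Proposition~\ref{prop:lower} gives worst-case error at least $T/(32d^2)$.
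\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Put $V=V_T(0)$. It is positive because two functions in $\F$ differ at some covariate. Take $c=\varepsilon^2V/(16\log|\F|)$. Theorem~\ref{thm:price}(a) gives $V_T(c)\le(1+\varepsilon)^2V<(1+4\varepsilon)V$. Some policy therefore has $\E[L_T+cN_T]\le(1+4\varepsilon)V$ in every environment. Both terms are nonnegative, so $\E L_T\le(1+4\varepsilon)V$ and $\E N_T\le5V/c=80\,\varepsilon^{-2}\log|\F|$.
\end{proof}

\end{document}
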